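# A One-Step Proof of Unbiasedness for Weighted Estimators of Vaccine Effects under Partial Interference and Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**: Vaccinating one person can change the time at which another is infected, and infection times are often right censored. For populations in which such interference is confined to groups, Chakladar et al. (2019) introduced estimators weighted by inverse probabilities of treatment and of remaining uncensored, and showed that they are unbiased when these probabilities are known. Their proof first removes the censoring and then invokes a theorem of Tchetgen Tchetgen and VanderWeele (2012). This paper gives a self-contained proof from a single application of the multiplication rule: the denominator of each term in the estimator is the probability that one potential event time is observed, given covariates and that time itself. The same calculation gives the exact bias when either of two conventions in the original proof fails.

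## 1 Introduction

The benefit of a vaccine may reach people who do not receive it, so that an individual's outcome depends on how others are treated. This interference is called partial when it operates only inside known, disjoint groups (Sobel, 2006). Hudgens and Halloran (2008) studied direct, indirect, total, and overall effects in randomized experiments with partial interference. For observational data, Tchetgen Tchetgen and VanderWeele (2012; TV below) constructed inverse probability weighted (IPW) estimators of these effects.

Chakladar et al. (2019; C19 below) added inverse probability of censoring weights (IPCW) to the TV estimators in order to analyze a cholera vaccine study. Their main result, on which their large sample theory rests, is that the estimators are unbiased when the weights are known. Its proof has two stages. An iterated expectation over the censoring time reduces the IPCW estimator to the uncensored IPW estimator. The remaining expectation, over the treatment vector, is then referred to the proof of Theorem 6 of TV. A journal version appeared as Chakladar et al. (2022); all comparisons here are with the 2019 text.

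This paper replaces both stages by one step. The principle is that of Horvitz and Thompson (1952): an indicator divided by its probability has mean one. C19 describe their estimators as being of this type, and Aronow and Samii (2017) apply the principle to potential outcomes under interference. Censoring weights go back at least to Koul et al. (1981), and handling treatment and censoring together as missing data is also an established idea (Anstrom and Tsiatis, 2001; van der Laan and Robins, 2003). Related identities appear in Voinot et al. (2025, Proposition 6.8) for restricted means without interference, in Kubota et al. (2026, Theorem 3.1) for censoring weights evaluated at a fixed time, and in Fang and Li (2026, Appendix A1.2) for randomized trials. The contribution here is the choice of conditioning that lets the principle be applied just once under the assumptions of C19: each term is conditioned on the covariates and on its own potential event time only.

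Section 2 sets out the notation and states the result, which is proved in Appendix A. Section 3 examines the assumptions through examples. Section 4 applies the result to the models of C19, and Section 5 compares the two proofs.

## 2 Methods

### 2.1 Estimands

Consider $m$ independent and identically distributed groups, and suppress the group index when discussing one of them. A group has $n$ members, a covariate matrix $\mathbf L=(\mathbf L_1,\ldots,\mathbf L_n)$, and a treatment vector $\mathbf A\in\{0,1\}^n$. The size $n$ may be random; it is determined by $\mathbf L$. Member $j$ has a potential event time $T_j(\mathbf a)$ for each $\mathbf a\in\{0,1\}^n$, and a censoring time $C_j$. Write $\mathbf T(\cdot)$ for the collection of all potential event times in the group. The observed data $\mathbf O$ consist of $\mathbf L$, $\mathbf A$, and
$$X_j=\min\{T_j(\mathbf A),C_j\},\qquad \Delta_j=I\{T_j(\mathbf A)\le C_j\},\qquad j=1,\ldots,n.$$

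Fix a time $t<\infty$ and a coverage level $\alpha\in(0,1)$. For a binary vector $\mathbf b$ let $\pi(\mathbf b,\alpha)=\prod_k\alpha^{b_k}(1-\alpha)^{1-b_k}$, and let $\mathbf a_{-j}$ be $\mathbf a$ with entry $j$ deleted. Both risks studied in C19 have the form
$$\mu=E(\bar F),\qquad \bar F=\sum_{j=1}^n\ \sum_{\mathbf a\in\{0,1\}^n}w_j(\mathbf a)\,I\{T_j(\mathbf a)\le t\}.\tag{1}$$
The choice $w_j(\mathbf a)=n^{-1}I(a_j=a)\,\pi(\mathbf a_{-j},\alpha)$ gives $\mu(t,a,\alpha)$, the average risk by time $t$ for a person with treatment $a$ when the other members are treated independently with probability $\alpha$. The choice $w_j(\mathbf a)=n^{-1}\pi(\mathbf a,\alpha)$ gives $\mu(t,\alpha)$, the average risk when every member is treated in this way. The direct, indirect, total, and overall effects are each a difference of two such risks.

### 2.2 Assumptions

Let $p(\mathbf a\mid\mathbf L)=\Pr(\mathbf A=\mathbf a\mid\mathbf L)$ and $S_j(u\mid\mathbf L,\mathbf a)=\Pr(C_j>u\mid\mathbf L,\mathbf A=\mathbf a)$. Relations between random variables are understood to hold almost surely. For all $j$ and $\mathbf a$, suppose:

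I) Conditional independent treatment: $\mathbf A\perp\!\!\!\perp\mathbf T(\cdot)\mid\mathbf L$.

II) Treatment positivity: $p(\mathbf a\mid\mathbf L)>0$.

III) Conditional independent censoring: $C_j\perp\!\!\!\perp T_j(\mathbf A)\mid\mathbf L,\mathbf A$.

IV) Non-censoring positivity: $S_j\{T_j(\mathbf a)\mid\mathbf L,\mathbf a\}>0$ whenever $T_j(\mathbf a)\le t$.

V) No ties: $\Pr\{C_j=T_j(\mathbf A)\le t\}=0$.

Assumptions I–III are exactly those of C19. Assumptions IV and V make explicit two conventions in their proof.

C19 explain positivity in words as a positive chance of being uncensored at every observation time, and they use it to cancel $S_j\{T_j(\mathbf A)\mid\mathbf L,\mathbf A\}$ from a ratio when $T_j(\mathbf A)\le t$. Assumption IV asks no more than this cancellation does. Indeed, if $B$ is the event on which IV fails for $(j,\mathbf a)$, then $\Pr(B,\mathbf A=\mathbf a\mid\mathbf L)=p(\mathbf a\mid\mathbf L)\Pr(B\mid\mathbf L)$ by I, and by II this vanishes only if $\Pr(B\mid\mathbf L)$ does. Assumption V enters their proof when $\Delta_j=1$ is identified with $C_j>T_j(\mathbf A)$.

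The displayed list in C19 omits V and writes positivity as $\Pr(\Delta_j=1\mid\mathbf L,\mathbf A)>0$. Section 3 shows that this list, read literally, does not imply unbiasedness, and that each of IV and V is necessary given the other four assumptions.

### 2.3 Estimator

For either choice of $w_j$, the IPCW estimator of C19 with known weights is $\hat\mu=m^{-1}\sum_{i=1}^m\hat F_i$, where $\hat F_i$ is the value in group $i$ of
$$\hat F=\sum_{j=1}^n\frac{w_j(\mathbf A)\,\Delta_j\,I(X_j\le t)}{p(\mathbf A\mid\mathbf L)\,S_j(X_j\mid\mathbf L,\mathbf A)}.\tag{2}$$
A term with zero numerator is read as zero. The two choices of $w_j$ give $\hat\mu(t,a,\alpha)$ and $\hat\mu(t,\alpha)$.

**Proposition** (C19). *Under Assumptions I–V, $E\{\hat\mu(t,a,\alpha)\}=\mu(t,a,\alpha)$ and $E\{\hat\mu(t,\alpha)\}=\mu(t,\alpha)$.*

Appendix A contains the proof, which uses nothing from Sections 3–5. By linearity, the four effect estimators are unbiased as well.

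## 3 Examples

In each example there are no covariates, treatments are fair coin flips independent of all else, and treatment has no effect, so that $T_j(\mathbf a)=T_j$.

i) *The choice of conditioning.* The customary Horvitz–Thompson argument holds all potential outcomes fixed, and it is not available under I–V. Let $n=2$, let $T_1,T_2$ be independent unit exponentials, and stop follow-up at the first case, so that $C_1=T_2$ and $C_2=T_1$. Then I–V hold with $S_j(u)=e^{-u}$. Put $M=\min(T_1,T_2)$. For $\mu(t,1/2)$,
$$\hat F=\tfrac12e^{M}I(M\le t),\qquad \bar F=\tfrac12\{I(T_1\le t)+I(T_2\le t)\}.$$
These are different functions of $\mathbf T(\cdot)$, so $\hat F$ is not unbiased for $\bar F$ conditionally on $\mathbf T(\cdot)$. Nevertheless $E(\hat F)=\int_0^t\tfrac12e^u\cdot2e^{-2u}\,du=1-e^{-t}=E(\bar F)$.

ii) *Positivity.* Let $n=1$, $C_1=1$, $t=2$, and let $T_1$ be uniform on $(0,2)$. Assumptions I–III and V hold, and $\Pr(\Delta_1=1\mid\mathbf A)=1/2>0$. Here $\mu=1$ but $E(\hat\mu)=1/2$.

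iii) *Ties.* Let $n=1$, $T_1=1$, $t=1$, and let $C_1$ be uniform on $\{1,2\}$. Assumptions I–IV hold, $\Delta_1=1$, and $S_1(1)=1/2$. Here $\mu=1$ but $E(\hat\mu)=2$.

The last two examples are instances of general formulas, derived in Appendix B. Under I–III and V,
$$E(\hat\mu)-\mu=-E\sum_{j,\mathbf a}w_j(\mathbf a)\,I\big[T_j(\mathbf a)\le t,\ S_j\{T_j(\mathbf a)\mid\mathbf L,\mathbf a\}=0\big].\tag{3}$$
Under I–IV,
$$E(\hat\mu)-\mu=E\sum_{j}\frac{w_j(\mathbf A)\,I\{C_j=T_j(\mathbf A)\le t\}}{p(\mathbf A\mid\mathbf L)\,S_j(X_j\mid\mathbf L,\mathbf A)}.\tag{4}$$
For $\mu(t,\alpha)$ every $w_j(\mathbf a)$ is positive. Hence (3) vanishes exactly when IV holds, and (4) vanishes exactly when V holds.

## 4 Application

In the cholera analysis of C19, treatments are independent given covariates and a group random effect, with probabilities strictly between zero and one. Thus II holds. Censoring follows a Gamma frailty model with
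$$S_j(u\mid\mathbf L,\mathbf a)=\{1+\theta_r\lambda_j(\mathbf L,\mathbf a)u\}^{-1/\theta_r},\qquad \theta_r,\lambda_j>0.$$
This function is positive, which gives IV. It is also continuous, which together with III gives V. The Proposition therefore holds in these models under I and III alone.

The passage to estimated weights is standard M-estimation (Stefanski and Boos, 2002), as in C19, and is recorded here only for completeness. Let $f(\mathbf O,\eta)$ denote (2) computed from treatment and censoring models with parameter $\eta$, correct at $\eta_0$. Let $\hat\eta$ be a consistent root of $\sum_i\psi(\mathbf O_i,\eta)=0$, where $E\{\psi(\mathbf O,\eta_0)\}=0$. Impose the usual regularity conditions: on a closed ball about $\eta_0$, $f$ and $\psi$ are continuously differentiable in $\eta$; their derivatives and squared norms have an integrable envelope; and $J=-E(\partial\psi/\partial\eta^T)$ is nonsingular at $\eta_0$. Put $D=E(\partial f/\partial\eta^T)$ at $\eta_0$.

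The mean value theorem and the uniform law of large numbers, applied to $\psi$ and then to $f$, give
$$\sqrt m\Big\{\frac1m\sum_if(\mathbf O_i,\hat\eta)-\mu\Big\}=\frac1{\sqrt m}\sum_i\big\{f(\mathbf O_i,\eta_0)-\mu+DJ^{-1}\psi(\mathbf O_i,\eta_0)\big\}+o_p(1).$$
The summands have mean zero by the Proposition, so the central limit theorem yields consistency and asymptotic normality. The plug-in estimate of their variance is the sandwich estimator, and it is consistent by the same uniform law. Subtracting two such expansions covers the four effects.

## 5 Discussion

The original proof is elementary, but it requires two changes of conditioning, a separate cancellation for each weight, the uncensored estimator as an intermediate object, and the argument of TV to finish. Appendix A requires one conditional probability and one cancellation. It cites no earlier result and treats both estimands together.

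The proof also shows how little of the setting matters. Interference serves only to label the potential event times by $(j,\mathbf a)$, and Assumption I is needed only for one $T_j(\mathbf a)$ at a time. The Bernoulli form of the policy is never used, so $w_j(\mathbf a)$ may be any known nonnegative function of $\mathbf L$. Finally, when ties can occur, it is customary to define $S_j(u\mid\mathbf L,\mathbf a)$ with $C_j\ge u$ (e.g., Voinot et al., 2025). Replacing $C_j>T$ by $C_j\ge T$ in Appendix A proves that this version of the estimator is unbiased without Assumption V.

## Appendix A. Proposition Proof

For each pair $(j,\mathbf a)$, write $T=T_j(\mathbf a)$ and $R=I(\mathbf A=\mathbf a,\ C_j>T)$. By the multiplication rule,
$$q:=E(R\mid\mathbf L,T)=\Pr(\mathbf A=\mathbf a\mid\mathbf L,T)\,\Pr(C_j>T\mid\mathbf L,T,\mathbf A=\mathbf a)=p(\mathbf a\mid\mathbf L)\,S_j(T\mid\mathbf L,\mathbf a).$$
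The last equality uses I for the first factor and III for the second, since $T=T_j(\mathbf A)$ when $\mathbf A=\mathbf a$.

By V, the event $\{\mathbf A=\mathbf a,\ \Delta_j=1,\ X_j\le t\}$ is the event $\{R=1,\ T\le t\}$, and on it $X_j=T$. So (2) reads
$$\hat F=\sum_{j,\mathbf a}w_j(\mathbf a)\,I(T\le t)\,\frac Rq.\tag{5}$$
This is the sum $\bar F$ in (1) with each term, a function of $(\mathbf L,T)$, multiplied by its own $R/q$. Where $T\le t$ we have $q>0$ by II and IV, so that multiplier has mean one given $(\mathbf L,T)$. Corresponding terms of (1) and (5) therefore have the same mean given $\mathbf L$. Summing and taking expectations gives $E(\hat\mu)=E(\hat F)=E(\bar F)=\mu$. ∎

## Appendix B. Bias Formulas

Suppose IV is dropped. Since $E\{R\,I(q=0)\}=E\{q\,I(q=0)\}=0$, we have $R=0$ wherever $q=0$. Thus (5) still holds, with $0/0$ read as zero, and $E(R/q\mid\mathbf L,T)=I(q>0)$. Subtracting (1) and using II gives (3).

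Suppose instead that V is dropped, and write $\Delta_j=I\{C_j>T_j(\mathbf A)\}+I\{C_j=T_j(\mathbf A)\}$ in (2). The first indicator produces the right side of (5), whose mean was shown to be $\mu$ using only I–IV. The second produces the sum in (4). ∎
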